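# Minimax Quickest Detection of Deception Attacks on an Unknown Subset of Sensors with Feedback Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve, to first order in the logarithm of the average run length (ARL), a dynamic game between the designer of a physical watermark and an attacker who hijacks an unknown subset $\mathcal S$ of the sensors of a linear quadratic Gaussian (LQG) system. The attacker knows the whole pre-attack history, overhears the honest sensors, and forges the others by an arbitrary causal rule. During the attack it sees neither the control inputs nor the readings that it replaces, and it cannot alter the inputs. The defender may use any stopping rule and any causal watermark whose power is limited to $J$, also under attack. We assume positive definite noise covariances and a stable LQG controller. We show that the minimax detection delay is $(1+o(1))\log(ARL)/I_{\mathcal S}(J)$ whenever the rate $I_{\mathcal S}(J)$ is positive. This rate is the sum of a passive term, given by Riccati equations, and a watermark term, given by a semidefinite program. One defence attains this delay for all such subsets at once, with a vanishing increase in the average LQG cost when there is no attack. Its watermark is generated by feedback. An example shows that independent and identically distributed Gaussian watermarks can be worse by an arbitrarily large factor.

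## I. Introduction

A networked control system acts on measurements that it cannot verify directly. In a deception attack, an adversary substitutes forged data for some of these measurements, and the controller then drives the plant on the basis of a false estimate. Physical watermarking counters this threat by adding a secret signal to the control input. Authentic measurements respond to that signal, and forged ones fail to respond correctly. Since the damage grows while the attack goes unnoticed, the main question is how quickly a watermark of given power can expose the forgery.

The question becomes harder when only some of the sensors are hijacked. The honest sensors help the defender, because the forged data must agree with them. They also help the attacker, because they carry the watermark and can be overheard. Moreover, the defender does not know which sensors are honest. This paper determines the net result of these three effects.

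### A. Related Work

Physical watermarking was introduced against replay attacks in [2], and stationary Gaussian watermarks were optimised in [3]. The tests of [4] guarantee that undetected malicious sensors add only a distortion of zero power, but they do not quantify the optimal delay.

Our starting point is the work of Naha, Teixeira, Ahlén and Dey [1]. There, all measurements are replaced by a given autoregressive process, the watermark is independent and identically distributed (iid), and a cumulative sum (CUSUM) test is applied. The delay is expressed through a Kullback–Leibler divergence (KLD), and the best watermark covariance for a single-output plant is shown to have rank one. The dynamic game between designer and attacker is left open there. In [5], the watermark is switched on and off according to the evidence, under the same attack model.

Attackers who read some of the inputs are considered in [6], and the KLD serves as a general measure of detectability in [7]. A one-step watermarking game is studied in [8]. The KLD-minimising Gaussian forgery with side information is found in [9] for a static authentication problem. Robust and Byzantine quickest detection are treated in [11] and [12] for independent observations and without control. To our knowledge, none of these works gives the minimax delay when both the attack and the watermark may be arbitrary causal strategies.

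We borrow several ideas. The lower bound uses Lai's change of measure [10]. The determinant identity in Lemma 1 is a state-space form of an identity of Geweke [15]. The attacker's filtering problem is of the mixed $H_2/H_\infty$ type studied in [16]. The relaxation of a Riccati equation to a matrix inequality follows work on Gaussian feedback capacity [17]. Choosing experiments adaptively and resting when there is no evidence are known devices in quickest detection [5], [13], [14].

### B. Motivations and Contributions

A delay computed for one attack model gives no guarantee against an attacker who chooses another. We therefore optimise over both players. Under Assumption 1, the attack model of Section II-B and the power limit (3), our contributions are as follows.

(i) We prove a lower bound on the delay of every defence, including nonlinear, non-Gaussian and data-dependent watermarks (Theorem 1).

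(ii) We construct one defence that meets this bound to first order for every hijacked set with a positive rate (Theorem 2). Not knowing the set or the forging rule therefore costs nothing to first order.

(iii) We compute the rate. It separates into a passive term, which is positive exactly when the hijacked sensors help to predict the honest ones, and the value of a semidefinite program (SDP).

(iv) We show by example that iid Gaussian watermarks can lose a factor equal to the number of sensors. Those of rank one can lose an unbounded factor with only two sensors.

### C. Paper Organization

Section II gives the system and attack models. Section III defines the defences and the signals used in the analysis. Section IV states the results, Section V evaluates them on examples, and Section VI concludes. The proofs are in the appendices.

### D. Notations

We write $|x|$ for the Euclidean norm and $|x|_X^2=x^TXx$. Matrix inequalities are in the semidefinite order. A matrix is stable if its spectral radius is less than one. Matrices may be empty, and an empty determinant equals one. The symbols $\mathbb P_\infty$ and $\mathbb P_\nu$ denote probability without an attack and with an attack that starts at time $\nu$.

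## II. System and Attack Model

### A. System Model during Normal Operations

The plant is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $y_k\in\mathbb R^m$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are iid and independent of each other and of $x_1$.

Let $P$ be the steady-state prediction error covariance of the Kalman filter. Put $\Sigma=CPC^T+R$ and $K=PC^T\Sigma^{-1}$. For cost weights $W\ge0$ and $U>0$, let $S$ be the stabilising solution of the control Riccati equation. Put $H=B^TSB+U$ and $L=-H^{-1}B^TSA$.

The controller receives $\bar y_k$ and computes

$$\gamma_k=\bar y_k-C\hat x_k,\qquad u_k=L(\hat x_k+K\gamma_k)+e_k,\qquad \hat x_{k+1}=A(\hat x_k+K\gamma_k)+Bu_k, \tag{2}$$

where $e_k$ is the watermark. We take $x_1\sim\mathcal N(0,P)$ and $\hat x_1=0$. In normal operation $\bar y_k=y_k$. Then $\gamma_k\sim\mathcal N(0,\Sigma)$ is independent of the controller's past, whatever the watermark.

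**Assumption 1.** We have $Q>0$ and $R>0$, the pair $(A,C)$ is detectable, the solution $S$ exists, and $(I-KC)(A+BL)$ is stable.

The last condition says that the controller is itself a stable system. It is also assumed in [1]. Assumption 1 is in force throughout.

### B. Attack Strategy and Changes in System Model

The attacker chooses a fixed nonempty set $\mathcal S$ of sensors and a deterministic time $\nu$. We order the sensors so that $y_k=(y_{1,k},y_{2,k})$, where $y_{1,k}\in\mathbb R^{m_1}$ is honest and $y_{2,k}$ is hijacked. The case $m_1=0$ is allowed. We write $C_1$, $R_1$ and $\Sigma_1$ for the honest blocks of $C$, $R$ and $\Sigma$.

For $k\ge\nu$, the controller receives $\bar y_k=(y_{1,k},z_k)$. The forged value $z_k$ is an arbitrary measurable function of

1. all signals before time $\nu$, including the controller's internal variables;
2. the honest measurements $y_{1,\nu},\dots,y_{1,k}$;
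3. the attacker's private randomness.

The attacker knows the model and the design of the defence. It does not alter $u_k$. As in the replacement attack of [1], the forged data do not use the readings that they replace. Some such restriction is necessary, since an attacker who could forward those readings would be undetectable.

## III. Watermarking based Defence Mechanism and Delay in Detection

### A. Physical Watermarking

At each step the defender draws a fresh private random seed. Let $\mathcal F_k$ be generated by the seeds and the received measurements up to time $k$. A *defence* consists of an $\mathcal F_k$-adapted watermark $e_k$ and a stopping time $T$, at which the alarm is raised.

Put $a_k=H^{1/2}e_k$. By the usual completion of squares, the increase in control cost is

$$\Delta LQG=\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb E_\infty|a_k|^2 .$$

For an iid watermark with covariance $\Sigma_e$, this equals $\operatorname{tr}(H\Sigma_e)$, as in [1].

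We consider families of defences indexed by $h\to\infty$. A family has *power limit* $J$ if, for all $c,\delta>0$ and $t=\lfloor ch\rfloor$,

$$\sup_{\nu,\ \text{attacks}}\ \mathbb P_\nu\Big(\sum_{k=\nu}^{\nu+t-1}|a_k|^2>(J+\delta)t\ \Big|\ T\ge\nu\Big)\to0 . \tag{3}$$

Every fixed iid watermark with $\Delta LQG\le J$ satisfies (3). So does every family that obeys the pathwise bound

$$\sum_{k=j}^{j+t-1}|a_k|^2\le Jt+o(h)\qquad\text{for all } j,t, \tag{4}$$

where the term $o(h)$ is deterministic and depends only on $h$.

### B. Detection Delay

We require $ARL=\mathbb E_\infty T\ge e^h$. The supremum of the average detection delay for the set $\mathcal S$ is

$$SADD_{\mathcal S}=\sup_{\text{attacks on }\mathcal S}\ \sup_{\nu}\ \mathbb E_\nu[\,T-\nu\mid T\ge\nu\,]. \tag{5}$$

### C. Test Signals

Fix $\mathcal S$. All matrices introduced below depend on it.

Let $D$ be the lower triangular Cholesky factor of $\Sigma$, with diagonal blocks $D_1$ and $D_2$. The normalised innovation is $\varepsilon_k=D^{-1}\gamma_k=(\varepsilon_{1,k},\varepsilon_{2,k})$.

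Let the rows of $\Gamma$ be a basis of the row space of the observability matrix of $(A,C_1)$. Then $\Gamma A=A_o\Gamma$ and $C_1=C_o\Gamma$ for an observable pair $(A_o,C_o)$. Let $P_o>0$ be the steady-state error covariance for predicting $\Gamma x_k$ from the honest sensors alone. Let $D_o$ be the Cholesky factor of $\Sigma_o=C_oP_oC_o^T+R_1$, and put $K_o=A_oP_oC_o^TD_o^{-T}$. The *honest predictor* is

$$\eta_k=D_o^{-1}(y_{1,k}-C_o\check x_k),\qquad \check x_{k+1}=A_o\check x_k+\Gamma Bu_k+K_o\eta_k . \tag{6}$$

It is started at some time $k_0$ from an $\mathcal F_{k_0-1}$-measurable value. Its matrix $\check A=A_o-K_oD_o^{-1}C_o$ is stable.

Write $\Gamma AKD=[K_1\ \ K_2]$ and define

$$C_d=D_1^{-1}C_o,\quad D_d=D_1^{-1}D_o,\quad A_d=A_o-K_1C_d,\quad B_d=K_o-K_1D_d .$$

By (2) and (6), the discrepancy $d_k=\check x_k-\Gamma\hat x_k$ satisfies, on every sample path,

$$\varepsilon_{1,k}=C_dd_k+D_d\eta_k,\qquad d_{k+1}=A_dd_k+B_d\eta_k-K_2\varepsilon_{2,k}. \tag{7}$$

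Let $X\ge0$ solve the Riccati equation

$$X=C_d^TC_d+A_d^T\bar XA_d,\qquad \bar X=X-XK_2\Lambda^{-2}K_2^TX,\qquad \Lambda=(I+K_2^TXK_2)^{1/2}. \tag{8}$$

The *residual of the hijacked sensors* is

$$\rho_k=\Lambda\varepsilon_{2,k}-\Lambda^{-1}K_2^TX(A_dd_k+B_d\eta_k). \tag{9}$$

### D. The Part of the Controller Hidden from the Attacker

Let $r_k$ and $s_k$ be the values that $\eta_k$ and $\rho_k$ would take if they were computed from the same received measurements with $e_j=0$ for $j\ge k_0$. An attacker who knows $\hat x_{k_0}$ and $\check x_{k_0}$ can compute $r_k$ before choosing $z_k$. It can also give $s_k$ any value, because $z_k$ enters $s_k$ through the invertible matrix $\Lambda D_2^{-1}$.

Let $\xi_k$ be the contribution of the watermark to $(\hat x_k,\check x_k)$. By linearity, $\xi_{k_0}=0$ and

$$\xi_{k+1}=F\xi_k+Ga_k,\qquad r_k=N\xi_k+\eta_k,\qquad \rho_k=s_k-M\xi_k, \tag{10}$$

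where

$$\begin{gathered}
F=\begin{bmatrix}(A+BL)(I-KC)&0\\ \Gamma BL(I-KC)&\check A\end{bmatrix},\qquad G=\begin{bmatrix}B\\ \Gamma B\end{bmatrix}H^{-1/2},\qquad N=[\,0\ \ D_o^{-1}C_o\,],\\
M=\Lambda[\,0\ \ I\,]D^{-1}C\,[\,I\ \ 0\,]+\Lambda^{-1}K_2^TX\big(A_d[\,-\Gamma\ \ I\,]-B_dN\big).
\end{gathered} \tag{11}$$

We restrict (10) to its reachable subspace and keep the same symbols. Thus $F$ is stable, $(F,G)$ is reachable, and $\xi_k$ has dimension at most $2n$.

## IV. Main Results

### A. The Minimax Detection Delay

Put $\Theta=D_d^TD_d+B_d^T\bar XB_d$ and $\Xi=D_d^TC_d+B_d^T\bar XA_d$. The *passive rate* is

$$I^0_{\mathcal S}=\tfrac12\operatorname{tr}(\Theta-I)=\tfrac12\big\{\operatorname{tr}(\Sigma_1^{-1}\Sigma_o)-m_1+\operatorname{tr}(B_d^T\bar XB_d)\big\}. \tag{12}$$

**Lemma 1.**

(a) Equation (8) has a unique solution $X\ge0$. The matrix $A_c=A_d-K_2\Lambda^{-2}K_2^TXA_d$ is stable, and $\det\Lambda=\det D_d$.

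(b) Let $\mu_k$ be a function of $\mathcal F_{k-1}$, the current seed and $\varepsilon_{1,k}$. Define

$$\ell_k=\tfrac12\big(|\varepsilon_k|^2-|\eta_k|^2-|\rho_k-\mu_k|^2\big). \tag{13}$$

Then $e^{\ell_k}$ is the conditional likelihood ratio of the hypothesis $(\eta_k,\rho_k-\mu_k)\sim\mathcal N(0,I)$ against the hypothesis $\varepsilon_k\sim\mathcal N(0,I)$. On every sample path,

$$\ell_k=\tfrac12\eta_k^T(\Theta-I)\eta_k+\tfrac12|\mu_k|^2+\mu_k^T(\rho_k-\mu_k)+\eta_k^T\Xi d_k+\tfrac12\big(|d_k|_X^2-|d_{k+1}|_X^2\big). \tag{14}$$

(c) We have $I^0_{\mathcal S}\ge0$, with equality if and only if $\Sigma_o=\Sigma_1$.

*Proof.* See Appendix A. ∎

For a symmetric matrix $Z$, partitioned like the vector $(\xi,a)$, put $\Pi=[F\ \ G]\,Z\,[F\ \ G]^T$. Define

$$\begin{aligned}
V_{\mathcal S}(J)=\max_{Z\ge0}\ \ &\operatorname{tr}(MZ_{11}M^T)\\
\text{s.t.}\ \ &\operatorname{tr}Z_{22}\le J,\qquad
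\begin{bmatrix}\Pi-Z_{11}&\Pi N^T\\ N\Pi&I+N\Pi N^T\end{bmatrix}\ge0 .
\end{aligned} \tag{15}$$

The last constraint is equivalent to $Z_{11}\le\mathcal R(\Pi)$, where

$$\mathcal R(\Pi)=\Pi-\Pi N^T(I+N\Pi N^T)^{-1}N\Pi .$$

The rate of the game is

$$I_{\mathcal S}(J)=I^0_{\mathcal S}+\tfrac12V_{\mathcal S}(J). \tag{16}$$

**Theorem 1.** Let Assumption 1 hold and let $J\ge0$. For every nonempty $\mathcal S$, every family of defences with power limit $J$ and $ARL\ge e^h$ satisfies

$$\liminf_{h\to\infty}\frac{SADD_{\mathcal S}}{h}\ge\frac1{I_{\mathcal S}(J)},$$

where $1/0=\infty$. This holds even if the defence is designed for the set $\mathcal S$.

*Proof.* See Appendix D. ∎

**Theorem 2.** Let Assumption 1 hold and let $J\ge0$. There is one family of defences, satisfying (4), $ARL\ge e^h$ and $\Delta LQG\to0$, such that

$$SADD_{\mathcal S}\le(1+o(1))\,\frac{h}{I_{\mathcal S}(J)}\qquad\text{for every }\mathcal S\text{ with }I_{\mathcal S}(J)>0 .$$

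The same delay bound holds conditionally on any pre-attack history.

*Proof.* See Appendix F. ∎

**Remark 1.** By Lemma 1(c), the passive rate is positive exactly when past readings of the hijacked sensors improve the prediction of the honest ones, given the inputs. This is Granger causality. An authentic reading then says something about future honest readings, and a causal forger cannot reproduce that dependence. For $J>0$, the watermark term is positive exactly when $M\ne0$, by Lemma 2(b) below.

**Remark 2.** The first-order delay is set by the power that the defender may use under attack. The average cost in normal operation can be made arbitrarily small without changing it.

### B. Optimum Attack and Watermarking Signal

The dual of (15) yields the attack, and the primal yields the watermark.

**Lemma 2.** The maximum in (15) is attained, and $V_{\mathcal S}(J)\le cJ$ for a constant $c$. For $J>0$ and $\delta>0$, the following hold.

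(a) There are $\Omega\ge0$, $Y$, $\theta\ge0$ and $\epsilon>0$ such that $\theta J+\operatorname{tr}(Y^T\Omega Y)\le V_{\mathcal S}(J)+\delta$ and, for all $\xi$ and $a$,

$$|M\xi|^2+\epsilon|\xi|^2+|(I-YN)(F\xi+Ga)|_\Omega^2\le|\xi|_\Omega^2+\theta|a|^2 . \tag{17}$$

(b) There is $Z>0$ with $\operatorname{tr}Z_{22}<J$, $Z_{11}<\mathcal R(\Pi)$ and $\operatorname{tr}(MZ_{11}M^T)\ge V_{\mathcal S}(J)-\delta$.

*Proof.* See Appendix B. ∎

The attack behind Theorem 1 runs an observer with the gain $Y$ of part (a). It chooses $z_k$ so that

$$\hat\xi_{k+1}=F\hat\xi_k+Y(r_{k+1}-NF\hat\xi_k),\qquad s_k=M\hat\xi_k+\zeta_k, \tag{18}$$

where the $\zeta_k$ are iid $\mathcal N(0,I)$. This rule is linear and time-invariant. Only its starting time depends on the defence.

The watermark behind Theorem 2 uses the matrix $Z$ of part (b). With $\mathcal R=\mathcal R(\Pi)$ and $Y_Z=\Pi N^T(I+N\Pi N^T)^{-1}$, it is generated by

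$$\begin{aligned}
a_k&=Z_{21}Z_{11}^{-1}\tilde\xi_k+\alpha_k,\\
\xi^+_{k+1}&=(I-Y_ZN)(F\tilde\xi_k+Ga_k)-Y_Z\eta_{k+1},\\
\tilde\xi_{k+1}&=Z_{11}\mathcal R^{-1}\xi^+_{k+1}+\beta_{k+1}.
\end{aligned} \tag{19}$$

The private noises $\alpha_k$ and $\beta_k$ are independent and centred Gaussian. Their covariances are $Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$ and $Z_{11}-Z_{11}\mathcal R^{-1}Z_{11}$, and both are positive definite.

**Remark 3.** The defender sees everything that the attacker overhears. It can therefore track a component $\tilde\xi_k$ of the hidden state that the attacker has not yet learned. Recursion (19) spends the available power on sustaining that component.

**Lemma 3.** Fix $\mathcal S$, $J\ge0$, $\delta>0$ and $\pi>0$. For all large $b$, there is a test that lasts $b$ steps, always satisfies $\sum|a_k|^2\le bJ$, and has the following properties.

(a) Without an attack, it is positive with probability at most $\frac12e^{-b(I_{\mathcal S}(J)-\delta)}$, given the defender's past.

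(b) Under any attack on $\mathcal S$ that has started by its first step, it is negative with probability at most $\pi$, given the entire past.

*Proof.* See Appendix E. ∎

### C. Comparison with IID Watermarking

**Corollary 1.** Let $e_k$ be iid $\mathcal N(0,\Sigma_e)$, and let $\Pi_e\ge0$ solve

$$\Pi_e=F\mathcal R(\Pi_e)F^T+GH^{1/2}\Sigma_eH^{1/2}G^T .$$

For every family of stopping rules with $ARL\ge e^h$, the bound of Theorem 1 holds with $I_{\mathcal S}(J)$ replaced by

$$I^0_{\mathcal S}+\tfrac12\operatorname{tr}\big(M\mathcal R(\Pi_e)M^T\big). \tag{20}$$

*Proof.* See Appendix D. ∎

**Remark 4.** An iid watermark corresponds to a feasible point of (15) with $Z_{12}=0$. If all sensors are hijacked, then $N$ is empty and (20) is linear in $\Sigma_e$. A covariance of rank one then maximises it, in agreement with [1]. When some sensors are honest, this linearity is lost in general.

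## V. Numerical Results

The values in this section are computed directly from the formulas above.

### A. Detection without a Watermark

Take an integrator with two sensors: $A=B=Q=W=U=1$, $C=[1\ \ 1]^T$ and $R=2I$. Then $P=(1+\sqrt5)/2$.

If one sensor is hijacked, then $\Sigma_1=P+2$, $\Sigma_o=4$, $B_d\approx0.1056$ and $\bar X\approx0.3455$. Hence $I^0_{\mathcal S}\approx0.0547$, and the minimax delay at $J=0$ is asymptotically about $18.3\,h$. If both sensors are hijacked, then $I^0_{\mathcal S}=0$, and a delay of order $h$ requires a watermark.

### B. Optimum vs. IID and Rank-One Watermarks

Take $m\ge2$ decoupled loops with $A=0$, $B=C=I$ and $Q=R=W=U=I/2$. Then $I^0_{\mathcal S}=0$ and $\xi_k=e_{k-1}$. The matrices $N$ and $M$ select the honest and the hijacked coordinates. Putting all the power on one hijacked coordinate gives $V_{\mathcal S}(J)=J$ for every $\mathcal S$.

Against an iid watermark with $\operatorname{tr}\Sigma_e\le J$, the attacker hijacks the sensor $i$ with the least watermark power. The rate (20) is then at most $J/(2m)$. If $\Sigma_e=vv^T$, it equals $\frac12v_i^2/(1+|v|^2-v_i^2)$. The worst-case delays over $\mathcal S$ are as follows.

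| Watermark | Asymptotic value of $SADD/h$ |
|---|---|
| Theorem 2 | $2/J$ |
| Any iid Gaussian | at least $2m/J$ |
| Any iid Gaussian of rank one | at least $2m/J+2(m-1)$ |

A rank-one watermark thus has a delay floor that no amount of power removes, because the honest sensors reveal it to the attacker.

### C. Optimum vs. IID Watermarks for a Known Set

Take two identical plants driven by one input:

$$A=\tfrac89I_2,\quad B=[1\ \ 1]^T,\quad C=I_2,\quad Q=\tfrac{13}{450}I_2,\quad R=0.9I_2,\quad W=0,\quad U=1 .$$

If one sensor is hijacked, then $I^0_{\mathcal S}=0$, and (10) is scalar with $F=0.8$ and $G=N=M=1$.

The value $V$ of (15) solves $V=\mathcal R\big((0.8\sqrt V+\sqrt J)^2\big)$, where $\mathcal R(\Pi)=\Pi/(1+\Pi)$. Its iid counterpart solves $V=\mathcal R(0.64V+J)$. At $J=0.0729$, the solutions are $0.36$ and about $0.140$. The iid Gaussian watermark is therefore asymptotically more than 2.5 times slower.

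## VI. Conclusion

For replacement attacks on an unknown fixed set of sensors, we have found the first-order minimax delay over all power-limited causal watermarks and all stopping rules, under Assumption 1. It is determined by Riccati equations and one SDP per set. Linear attacks enforce it, and a feedback watermark attains it without knowledge of the set.

The results are asymptotic. The additive constant in our construction grows rapidly with the number of candidate sets, and we have not optimised it. Attackers who also inject control inputs, or who change the hijacked set over time, are not covered.

## Appendix A: Proof of Lemma 1

*(a)* Write $AKD=[\bar K_1\ \ \bar K_2]$. The stable matrix $A-AKC$ equals

$$A-\bar K_1D_1^{-1}C_1-\bar K_2[\,0\ \ I\,]D^{-1}C .$$

Hence $(A-\bar K_1D_1^{-1}C_1,\bar K_2)$ is stabilisable. We have $\Gamma(A-\bar K_1D_1^{-1}C_1)=A_d\Gamma$ and $\Gamma\bar K_2=K_2$, so the eigenvector test shows that $(A_d,K_2)$ is stabilisable. The pair $(A_d,C_d)$ is observable, because output injection preserves observability. For a stabilisable and detectable system, the Riccati equation has a unique positive semidefinite solution, and that solution is stabilising [18]. This gives $X$ and the stability of $A_c$.

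Put $f_k=A_dd_k+B_d\eta_k$. Completing the square and using (8), we obtain

$$|\varepsilon_{2,k}|^2+|d_{k+1}|_X^2=|\rho_k|^2+|f_k|_{\bar X}^2,\qquad |\varepsilon_{1,k}|^2+|f_k|_{\bar X}^2=|d_k|_X^2+2\eta_k^T\Xi d_k+\eta_k^T\Theta\eta_k .$$

Adding these identities gives

$$|\varepsilon_k|^2=|\rho_k|^2+\eta_k^T\Theta\eta_k+2\eta_k^T\Xi d_k+|d_k|_X^2-|d_{k+1}|_X^2 . \tag{21}$$

For the determinant, let $|z|=1$ with $zI-A_d$ invertible, and define

$$\Phi=D_d+C_d(zI-A_d)^{-1}B_d,\quad \Psi=C_d(zI-A_d)^{-1}K_2,\quad \Upsilon=\Lambda+\Lambda^{-1}K_2^TXA_d(zI-A_d)^{-1}K_2 .$$

Since $\check A=A_d-B_dD_d^{-1}C_d$, system (7) can also be written as

$$d_{k+1}=\check Ad_k+B_dD_d^{-1}\varepsilon_{1,k}-K_2\varepsilon_{2,k},\qquad D_o\eta_k=D_1\varepsilon_{1,k}-C_od_k . \tag{22}$$

This stable filter maps $\varepsilon$ to $\eta$ and has transfer function $\Phi^{-1}[\,I\ \ \Psi\,]$. When both predictors are in steady state and there is no attack, $\varepsilon$ and $\eta$ are both white with identity covariance. Hence $\Phi\Phi^*=I+\Psi\Psi^*$.

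Next, apply (21) to complex signals proportional to $z^k$, with $\eta=0$. This gives $\Upsilon^*\Upsilon=I+\Psi^*\Psi$. Therefore $|\det\Phi|=|\det\Upsilon|$, that is,

$$\det D_d\,|\det(zI-\check A)|=\det\Lambda\,|\det(zI-A_c)| .$$

For a stable matrix $A'$, the function $\log|\det(zI-A')|$ has mean zero on the unit circle. Taking logarithms and averaging gives $\det D_d=\det\Lambda$.

*(b)* Fix the past and the current seed. Then $\eta_k$ is $D_d^{-1}\varepsilon_{1,k}$ plus a constant, and $\rho_k-\mu_k$ is $\Lambda\varepsilon_{2,k}$ plus a function of $\varepsilon_{1,k}$. By (a), the map $\varepsilon_k\mapsto(\eta_k,\rho_k-\mu_k)$ is a bijection that preserves Lebesgue measure. This proves the likelihood ratio statement. Substituting (21) in (13) gives (14).

*(c)* In the steady state without attack, $\varepsilon_{1,k}$ is independent of $d_k$. By (22), $\Sigma_o=\Sigma_1+\operatorname{Cov}(C_od_k)\ge\Sigma_1$. Since $\bar X\ge0$, the rate (12) is nonnegative, and it vanishes only if $\Sigma_o=\Sigma_1$.

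Conversely, if $\Sigma_o=\Sigma_1$, then $C_od_k=0$ almost surely. By (22), $C_o\check A^jB_d=0$ for all $j\ge0$. Observability gives $B_d=0$, so $I^0_{\mathcal S}=0$. ∎

## Appendix B: Proof of Lemma 2

Choose $\sigma>0$ such that $\sqrt{1+\sigma}\,F$ is stable. Every feasible $Z$ satisfies

$$Z_{11}\le\Pi\le(1+\sigma)FZ_{11}F^T+(1+1/\sigma)GZ_{22}G^T .$$

Iterating shows that $\operatorname{tr}Z_{11}$ is at most a constant times $J$. The feasible set is therefore compact, and $V_{\mathcal S}(J)\le cJ$.

Now let $J>0$. Let $W_1=FW_1F^T+GG^T$ and $W_2=FW_2F^T+I$. Reachability gives $W_1>0$. For small $c'>0$, the matrix $Z_0=W_1-c'W_2$ is positive definite and satisfies $FZ_0F^T+GG^T-Z_0=c'I$. For $Z=\sigma'\operatorname{diag}(Z_0,I)$, we obtain

$$\mathcal R(\Pi)-Z_{11}=\sigma'c'I+O(\sigma'^2).$$

This $Z$ is strictly feasible when $\sigma'>0$ is small. A convex combination of it with a maximiser proves (b).

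For (a), add $\epsilon\operatorname{tr}Z_{11}$ to the objective. By compactness, we can choose $\epsilon>0$ so that the value is at most $V_{\mathcal S}(J)+\delta$. A strictly feasible SDP with finite value has no duality gap, and its dual optimum is attained [19].

Let $\theta\ge0$ be the optimal multiplier of the trace constraint. The multiplier of the matrix inequality is positive semidefinite, so it has the form

$$\begin{bmatrix}\Omega&-\Omega Y\\-Y^T\Omega&\Omega'\end{bmatrix},\qquad\Omega\ge0,\quad\Omega'\ge Y^T\Omega Y .$$

Replacing $\Omega'$ by $Y^T\Omega Y$ can only decrease the Lagrangian. Hence, for all $Z\ge0$,

$$\operatorname{tr}\big((M^TM+\epsilon I-\Omega)Z_{11}\big)+\theta(J-\operatorname{tr}Z_{22})+\operatorname{tr}\Big(\Omega\big[(I-YN)\Pi(I-YN)^T+YY^T\big]\Big)\le V_{\mathcal S}(J)+\delta .$$

Taking $Z=0$ gives the first claim. Taking $Z$ to be an arbitrarily large multiple of $(\xi,a)(\xi,a)^T$ gives (17). ∎

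## Appendix C: Two Probabilistic Tools

**Lemma 4.** Let $\upsilon$ have a fixed nondegenerate Gaussian law under $\mathbb P$. Obtain $\mathbb Q$ by replacing that law with another fixed nondegenerate Gaussian law, keeping the conditional law of everything else given $\upsilon$. If a family of events has $\mathbb Q$-probability tending to zero uniformly, then the same holds under $\mathbb P$. The conditional law may vary within the family.

*Proof.* Let $f$ be the ratio of the two densities. For every event $\mathcal E$ and every $c>0$,

$$\mathbb P(\mathcal E)\le c\,\mathbb Q(\mathcal E)+\mathbb P(f(\upsilon)>c).$$

The last term depends only on $c$, and it tends to zero as $c\to\infty$. ∎

**Lemma 5.** Let $(\mathcal G_k)$ be a filtration, and let $\phi_k$ be $\mathcal G_k$-measurable. Suppose that $\mathbb E[g_jg_k^T\mid\mathcal G_k]=\mathbb E[g_jg_k^T]$ for $1\le j\le k\le t$, and that the block matrix $\mathcal C=(\mathbb E[g_jg_k^T])_{j,k}$ has norm at most $c_1$. Then

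$$\mathbb P\Big(\Big|\sum_{k\le t}\phi_k^Tg_k\Big|>\delta t,\ \ \sum_{k\le t}|\phi_k|^2\le c_2t\Big)\le\frac{c_1c_2}{\delta^2t}.$$

*Proof.* Replace $\phi_k$ by zero whenever $\sum_{j\le k}|\phi_j|^2>c_2t$. This preserves measurability and changes nothing on the event in question. Expand the square, and condition the $(j,k)$ term on $\mathcal G_{\max(j,k)}$. This gives

$$\mathbb E\Big(\sum_k\phi_k^Tg_k\Big)^2=\mathbb E[\phi^T\mathcal C\phi]\le c_1c_2t .$$

Markov's inequality completes the proof. ∎

In particular, Lemma 5 applies when $g_k$ is white Gaussian noise and $\mathcal G_k$ is the past before $g_k$ is drawn.

## Appendix D: Proofs of Theorem 1 and Corollary 1

We drop the subscript $\mathcal S$. A family with power limit $0$ also has every positive power limit, and $V(J)\le cJ$. It therefore suffices to treat $J>0$.

Fix $\delta\in(0,1)$, and take $\Omega,Y,\theta,\epsilon$ from Lemma 2(a). Put

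$$t=\Big\lfloor\frac{(1-\delta)h}{I(J)+2\delta}\Big\rfloor .$$

*Step 1: the attack time.* For large $h$, there is a $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$ and

$$\mathbb P_\infty(T<\nu+t\mid T\ge\nu)\le2te^{-h}. \tag{23}$$

Otherwise $\mathbb P_\infty(T>jt)\le(1-2te^{-h})^j$ for all $j$, which would give $\mathbb E_\infty T\le e^h/2$. From now on, all probabilities are conditional on $T\ge\nu$, and all sums run over $\nu\le k<\nu+t$.

*Step 2: the change of measure.* Take $k_0=\nu$ and $\check x_\nu=\Gamma\hat x_\nu$, so that $d_\nu=0$. Use the attack (18) with $\hat\xi_\nu=0$. Put $\tilde\xi_k=\xi_k-\hat\xi_k$ and $\mu_k=-M\tilde\xi_k$. By (10), $\rho_k-\mu_k=\zeta_k$ and

$$\tilde\xi_{k+1}=\psi_k-Y\eta_{k+1},\qquad\psi_k=(I-YN)(F\tilde\xi_k+Ga_k),\qquad\tilde\xi_\nu=0 . \tag{24}$$

Let $\mathcal E$ be the event $\sum|a_k|^2\le(J+\delta/(1+\theta))\,t$. By (3), $\mathbb P_\nu(\mathcal E)\to1$.

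The error $\Gamma x_\nu-\check x_\nu$ is independent of $\mathcal F_{\nu-1}$ and has law $\mathcal N(0,\Gamma P\Gamma^T)$. This law is nondegenerate because $P\ge Q>0$. Let $\mathbb Q$ be obtained by replacing it with $\mathcal N(0,P_o)$.

Under $\mathbb Q$, the honest predictor is in steady state. Thus $(\eta_k,\zeta_k)$ is $\mathcal N(0,I)$ and independent of the defender's past. By Lemma 1(b), the likelihood ratio of the defender's data under $\mathbb Q$ against $\mathbb P_\infty$ is $\exp\sum\ell_k$. With (23), this gives

$$\mathbb Q(\mathcal E,\ T<\nu+t)\le2te^{-\delta h}+\mathbb Q\Big(\mathcal E,\ \sum\ell_k>(1-\delta)h\Big). \tag{25}$$

*Step 3: the likelihood ratio.* In (24), replace $a_k$ by zero from the first time at which the energy bound of $\mathcal E$ is exceeded. This changes nothing on $\mathcal E$. Summing (17) along (24) gives

$$\sum\big(|\mu_k|^2+\epsilon|\tilde\xi_k|^2\big)\le(\theta J+\delta)t+\sum|Y\eta_{k+1}|_\Omega^2-2\sum\psi_k^T\Omega Y\eta_{k+1}.$$

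Under $\mathbb Q$, the last sum is a martingale. Taking expectations shows that $\sum|\tilde\xi_k|^2$ has mean $O(t)$, and hence so does $\sum|\psi_k|^2$. The martingale therefore has variance $O(t)$. By the law of large numbers, on $\mathcal E$,

$$\sum|\mu_k|^2\le(V(J)+2\delta)t+o(t). \tag{26}$$

Here and below, the error terms are in probability, uniformly in the defence and in $\nu$.

By (7) and (9), $d_k$ is the state of a system with the stable matrix $A_c$, driven by $\eta_k$ and $\rho_k=\mu_k+\zeta_k$. Thus $\sum|d_k|^2=O(t)$ on $\mathcal E$. By Lemma 5, $\sum\mu_k^T\zeta_k$ and $\sum\eta_k^T\Xi d_k$ are $o(t)$ on $\mathcal E$. Summing (14) and using $d_\nu=0$, we obtain

$$\sum\ell_k\le(I(J)+\delta)t+o(t)\qquad\text{on }\mathcal E .$$

The right side of (25) therefore tends to zero. Lemma 4 and $\mathbb P_\nu(\mathcal E)\to1$ now give $\mathbb P_\nu(T<\nu+t)\to0$. Hence $SADD\ge(1-o(1))t$. Letting $\delta\to0$ proves Theorem 1. ∎

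For Corollary 1, use the Kalman gain $Y=\Pi_eN^T(I+N\Pi_eN^T)^{-1}$ in (18). Under $\mathbb Q$, recursion (24) is stable and driven by iid Gaussian noise. Its stationary covariance is $\mathcal R(\Pi_e)$. Thus (26) holds with $V(J)$ replaced by $\operatorname{tr}(M\mathcal R(\Pi_e)M^T)$. With the same replacement in the definition of $t$, the rest of the proof is unchanged. ∎

**Remark 5.** The attack uses the pre-attack history only through $\hat x_\nu$. Under (4), the past measurements alone suffice. Indeed, the contribution of the past watermark to $\hat x_\nu$ then has squared norm $o(h)$. The matrix $F$ in (11) is stable, and so is $(I-YN)F$ by (17). Ignoring that contribution therefore changes $(\mu_k)$ by an $\mathcal F_{\nu-1}$-measurable sequence of energy $o(h)$, which does not affect (26).

## Appendix E: Proof of Lemma 3

We again drop the subscript $\mathcal S$. Suppose that $J>0$, and take $Z$ from Lemma 2(b). For $J=0$, the same proof applies with $a_k=\mu_k=0$ and without the parts that concern $\tilde\xi_k$.

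*Step 1: the test.* Put $t=b-3n-1$, and number the steps $-3n,\dots,t$.

1. In the first $n$ steps, set $a_k=0$. By observability, the inputs and honest measurements of these steps determine a linear estimate $\check x_{-2n}$ of $\Gamma x_{-2n}$ that is exact in the absence of noise. Start (6) and (10) at $k_0=-2n$ from this estimate.
2. For $-2n\le k<0$, draw $a_k$ iid $\mathcal N(0,I)$. At $k=0$, draw $\tilde\xi_0\sim\mathcal N(0,I)$ independently.
3. For $k\ge0$, apply (19) and put $\mu_k=-M\tilde\xi_k$.

Let $\tau_k=\min\{1,(t+1-k)/\sqrt t\}$. The test is positive if

$$\sum_{k=1}^t|\varepsilon_k|^2>c_0b\qquad\text{or}\qquad\sum_{k=1}^t\tau_k\ell_k\ge b(I(J)-\delta)+2 . \tag{27}$$

The constant $c_0$ is chosen so that $2^{mb/2}e^{-c_0b/4}\le e^{-bI(J)-2}$ for all $b\ge1$.

If an input would make the total energy exceed $bJ$, the watermark is set to zero for the rest of the test, and the test is declared negative. We analyse the test without this cutoff. The cutoff can only help in (a), and Step 5 shows that it is rarely active in (b).

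*Step 2: no attack.* By the Chernoff bound for the chi-square law, the first event in (27) has probability at most $e^{-bI(J)-2}$. By Lemma 1(b) and Jensen's inequality, $\mathbb E_\infty[e^{\tau_k\ell_k}\mid\mathcal F_{k-1}]\le1$. The second event therefore has probability at most $e^{-b(I(J)-\delta)-2}$. Since $2e^{-2}<1/2$, part (a) follows.

*Step 3: two changes of law.* Fix an attack. Condition on the entire past before the test and on the attacker's private randomness.

The error $\tilde x=\Gamma x_{-2n}-\check x_{-2n}$ equals $\Gamma w_{-2n-1}$ plus a fixed linear function of the vector $\omega$ of the other noises in the first $n$ steps. Since $Q>0$ and $R>0$, the pair $(\omega,\tilde x)$ has a nondegenerate Gaussian law. This law does not depend on $b$, the attack or the past. By Lemma 4, we may assume instead that $\tilde x\sim\mathcal N(0,P_o)$ is independent of $\omega$. We also condition on $\omega$. The $\eta_k$, $k\ge-2n$, are now iid $\mathcal N(0,I)$ and independent of the seeds.

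Put $\hat\xi_k=\xi_k-\tilde\xi_k$. The vector $(r_{-2n},\dots,r_0,\hat\xi_0,\tilde\xi_0)$ has a fixed Gaussian law. It is nondegenerate, because $(F,G)$ is reachable, each $r_k$ contains the independent noise $\eta_k$, and $\tilde\xi_0$ is drawn independently. By Lemma 4 again, we may assume that $\tilde\xi_0\sim\mathcal N(0,Z_{11})$ is independent of

$$\mathcal G_0=\sigma(r_{-2n},\dots,r_0,\hat\xi_0).$$

The noises $\alpha_k$, $\beta_{k+1}$ and $\eta_{k+1}$ for $k\ge0$ keep their laws and remain independent of this vector.

*Step 4: what the attacker can know.* For $k\ge0$, define

$$\iota_{k+1}=N(F\tilde\xi_k+Ga_k)+\eta_{k+1},\qquad\chi_{k+1}=\xi^+_{k+1}-\tilde\xi_{k+1}.$$

Let $\mathcal G_{k+1}$ be generated by $\mathcal G_k$, $\iota_{k+1}$ and $\chi_{k+1}$. All these variables are jointly Gaussian, and their law does not depend on the attack.

We claim that $\tilde\xi_k\sim\mathcal N(0,Z_{11})$ is independent of $\mathcal G_k$. Suppose that this holds at time $k$. Then $(\tilde\xi_k,a_k)$ has covariance $Z$, so $F\tilde\xi_k+Ga_k$ has covariance $\Pi$. By the choice of $Y_Z$, the vector $\xi^+_{k+1}$ has covariance $\mathcal R$ and is uncorrelated with $\iota_{k+1}$. By (19),

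$$\operatorname{Cov}(\tilde\xi_{k+1})=\operatorname{Cov}(\tilde\xi_{k+1},\xi^+_{k+1})=Z_{11}.$$

Hence $\tilde\xi_{k+1}$ is uncorrelated with $\chi_{k+1}$, with $\iota_{k+1}$ and with the generators of $\mathcal G_k$. The claim follows by induction.

From (10) and (19),

$$\hat\xi_{k+1}=F\hat\xi_k+Y_Z\iota_{k+1}+\chi_{k+1},\qquad r_{k+1}=NF\hat\xi_k+\iota_{k+1}.$$

Thus $\hat\xi_k$ and $r_k$ are $\mathcal G_k$-measurable. Given the earlier received measurements, $r_k$ determines $y_{1,k}$. By induction on time, $y_{1,k}$, $z_k$ and $s_k$ are $\mathcal G_k$-measurable, whatever the attack. So is $\rho_k-\mu_k=s_k-M\hat\xi_k$.

For $j\le k$, joint Gaussianity shows that the pair $(\mu_j-\mathbb E[\mu_j\mid\mathcal G_k],\,\mu_k)$ is independent of $\mathcal G_k$. Since $\mu_k$ is centred,

$$\mathbb E[\mu_j\mu_k^T\mid\mathcal G_k]=\mathbb E[\mu_j\mu_k^T]. \tag{28}$$

*Step 5: the test is positive.* By (19), $\tilde\xi_k$ is a stationary first-order autoregression whose noise has positive definite covariance. Its transition matrix is therefore stable. Hence the covariance matrix of $(\mu_1,\dots,\mu_t)$ has norm bounded uniformly in $t$. The law of large numbers gives, in probability,

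$$\frac1t\sum_{k=1}^t|a_k|^2\to\operatorname{tr}Z_{22}<J,\qquad\frac1{2t}\sum_{k=1}^t\tau_k\big(\eta_k^T(\Theta-I)\eta_k+|\mu_k|^2\big)\to I^0+\tfrac12\operatorname{tr}(MZ_{11}M^T).$$

The second limit is at least $I(J)-\delta/2$. The energy used before $k=1$ is bounded in probability, so the cutoff is active with probability tending to zero.

Suppose that the first event in (27) fails. By (7) and observability, $|d_1|^2$ is at most a constant times $\sum_{k=1}^n(|\varepsilon_k|^2+|\eta_k|^2)$. By (22) and (9), there is then a constant $c_2$ such that, outside an event of vanishing probability,

$$\sum_{k=1}^{t+1}|d_k|^2+\sum_{k=1}^t|\rho_k-\mu_k|^2\le c_2t .$$

Apply Lemma 5 with $g_k=\mu_k$, using (28), and again with $g_k=\eta_k$. This shows that $\sum\tau_k\mu_k^T(\rho_k-\mu_k)$ and $\sum\tau_k\eta_k^T\Xi d_k$ are $o(t)$ in probability on this event. Finally, summation by parts gives

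$$\sum_{k=1}^t\tau_k\big(|d_k|_X^2-|d_{k+1}|_X^2\big)\ge-\frac1{\sqrt t}\sum_{k=2}^{t+1}|d_k|_X^2\ge-c_2\|X\|\sqrt t .$$

By (14), $\sum\tau_k\ell_k\ge t(I(J)-\delta/2)-o(t)$. The probability that both events in (27) fail therefore tends to zero. None of these estimates depends on the attack or on the past, which proves (b). ∎

## Appendix F: Proof of Theorem 2

List the sets with a positive rate as $\mathcal S_1,\dots,\mathcal S_\kappa$, with rates $I_1\ge\dots\ge I_\kappa>0$. If there are none, use no watermark and never raise the alarm.

Fix $0<\delta<\min\{1,I_\kappa/2\}$ and an integer $q\ge2(\kappa+2)/\delta$. Apply Lemma 3 to each set with $\pi=1/(2q^{\kappa+1})$ and a common block length $b$.

*The defence.* Time is divided into rounds. In each round, for $i=1,\dots,\kappa$ in turn, the test for $\mathcal S_i$ is repeated until it is negative or has been run $q^{\kappa+2-i}$ times. The round ends with $q$ idle blocks, which have no watermark.

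A block scores $b(I_i-\delta)$ if it is a positive test for $\mathcal S_i$. Every other block scores $-1$. With $\sigma_j$ the score of block $j$, the CUSUM statistic is

$$g_j=\max(0,\ g_{j-1}+\sigma_j),\qquad g_0=0 .$$

The alarm is raised when $g_j\ge h$. The schedule of tests does not depend on $g_j$.

*False alarms.* By Lemma 3(a), the conditional mean of $e^{\sigma_j}$ under $\mathbb P_\infty$ is at most $\frac12+e^{-1}<1$. Put $\varrho_j=(1+\varrho_{j-1})e^{\sigma_j}$ with $\varrho_0=0$. Then $\varrho_j-j$ is a supermartingale, and $\varrho_j\ge e^h$ at the alarm. Optional stopping and Fatou's lemma give $\mathbb E_\infty T\ge e^h$.

*Cost.* Each block has energy at most $bJ$. Any window of $t$ steps therefore has energy at most $Jt+2bJ$.

Without an attack, each test is positive with conditional probability at most $1/2$. A round thus contains at most $2\kappa$ tests on average, and it always lasts at least $qb$ steps. Hence $\Delta LQG\le2\kappa J/q\le\delta J$.

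*Delay.* Consider an attack on $\mathcal S_i$ and a round that starts at or after time $\nu$. Condition on the entire past. Let $n_+$ be the number of positive tests for $\mathcal S_1,\dots,\mathcal S_i$ in this round, and let $n_-$ be the number of all other blocks. By construction,

$$n_-\le i+\sum_{j>i}q^{\kappa+2-j}+q\le(\kappa+2)\,q^{\kappa+1-i}.$$

By Lemma 3(b), all $q^{\kappa+2-i}$ runs of the test for $\mathcal S_i$ are positive with probability at least $1/2$. Hence $\mathbb En_+\ge\frac12q^{\kappa+2-i}$, and so $\mathbb En_-\le\delta\,\mathbb En_+$.

The round lasts $b(n_++n_-)$ steps and scores at least $b(I_i-\delta)n_+-n_-$. Its expected score is therefore at least $\lambda_i$ times its expected duration, where

$$\lambda_i=\frac{I_i-2\delta}{1+\delta}.$$

Over the rounds that start at or after $\nu$, the total score minus $\lambda_i$ times the total duration is thus a submartingale. The score and the duration of a round are bounded by constants that do not depend on $h$. The alarm has been raised by the end of the first round at which the total score is at least $h$. Optional stopping and monotone convergence give

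$$\mathbb E_\nu\big[(T-\nu)^+\mid\text{history before }\nu\big]\le\frac{h}{\lambda_i}+c_\delta ,$$

where $c_\delta$ does not depend on $h$, $\nu$, the attack or the history. This constant covers the round in progress at time $\nu$ and the overshoot of the threshold.

Finally, let $\delta=\delta(h)$ tend to zero so slowly that $b$ and $c_\delta$ are $o(h)$. The resulting family satisfies (4), has $\Delta LQG\to0$, and meets the stated delay bound for every $\mathcal S_i$. ∎
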